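# Convergence rates beyond saturation for Tikhonov regularization with an equivalent norm in the residual term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known enhanced convergence rates for Tikhonov regularization improve with the smoothness of the image space. They end at the Hilbert space case, where the method saturates at $\delta^{2/3}$. We ask whether a Hilbert norm is really the best norm for the residual, and show that an arbitrarily small change of it removes the saturation. For every bounded linear operator between Hilbert spaces we construct a norm on the image space, equal to the given one up to a factor arbitrarily close to one, for which the usual quadratic penalty yields the optimal rate $\delta^{2\mu/(2\mu+1)}$ under Hölder source conditions of all orders $\mu>1/2$. For the residual exponent $p=1$ this is achieved by one frozen parameter, which depends on the solution but not on the noise level. For all $p\ge1$ it is achieved by a discrepancy principle at the level $\delta\ln^2\delta$. A level proportional to $\delta$ does not suffice for any equivalent norm if the range is dense and not closed. The rates extend to nonlinear problems in Banach spaces without any smoothness of the image space, under the usual nonlinearity, penalty and smallness conditions, if the solution is an interior point and the linearized problem has a suitable linear regularization.

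## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ act between Banach spaces, and suppose that a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Tikhonov regularization approximates $x^\dagger$ by a minimizer $x_\alpha^\delta$ of

$$\mathcal T_\alpha^\delta(x):=\tfrac1p|F(x)-y^\delta|^p+\alpha R(x),\qquad \alpha>0,\quad p\ge1. \tag{1.2}$$

Usually $|\cdot|$ is the given norm $\|\cdot\|$ of $Y$. An equivalent norm, however, describes the noise equally well, so there is a choice to be made.

For linear $F=A$ in Hilbert spaces, with $p=2$ and $R(x)=\frac12\|x-x^*\|^2$, the source condition

$$x^\dagger-x^*=(A^*A)^\mu v,\qquad v\in X, \tag{1.3}$$

leads to the optimal rate

$$\|x_\alpha^\delta-x^\dagger\|=\mathcal O\Big(\delta^{\frac{2\mu}{2\mu+1}}\Big) \tag{1.4}$$

as long as $\mu\le1$ (see [4]). If $A$ is compact and of infinite rank, a worst case error $o(\delta^{2/3})$ forces $x^\dagger=x^*$, whatever the parameter choice ([8], see also [17]). This applies to every equivalent Hilbert norm on $Y$.

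In Banach spaces, Neubauer, Hein, Hofmann, Kindermann, and Tautenhahn [19], continuing [9, 18], obtained the Bregman distance rate

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\Big(\delta^{\frac{rs}{r+s-1}}\Big) \tag{1.5}$$

for all $p\ge1$ under the analogue of (1.3) with $\mu=1$. Here $r$ and $s\le2$ are the smoothness exponents of $R$ and $Y$, so the best case is that of a Hilbert space $Y$. They also found that for $p=1$ the parameter has to be frozen at a positive value determined by the solution. Intermediate rates for linear problems are due to Grasmair [6].

Several ways of passing the saturation level are known. One can iterate the method, see [4] and, for third order rates in Banach spaces, [21]. One can change the penalty [15, 16]. Or one can weight the residual by a power of $AA^*$ [1, 10], which replaces the norm of $Y$ by a strictly weaker one and moves the saturation to a higher finite order.

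Our question is whether an *equivalent* norm in (1.2), with nothing else changed, can do better than a Hilbert norm. We construct norms for which (1.5) holds with $s$ replaced by $1+\nu$, where $\nu>0$ measures the smoothness of the solution and can be arbitrarily large (Theorem 3.2). One norm serves all $\nu$. Compared with [19], we drop the smoothness of $Y$. In return we require that $x^\dagger$ is an interior point and that $F'(x^\dagger)$ has a linear regularization as in (A6) below.

The last condition always holds in Hilbert spaces. There we obtain (1.4) for all $\mu>1/2$, with a norm that is arbitrarily close to the given one and may even be taken 2-smooth. For linear problems we also prove the converse result for the frozen parameter (Proposition 4.2). In contrast, the saturation of Morozov's discrepancy principle survives every renorming (Proposition 4.3).

## 2. Preliminaries

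The following assumptions are used in Sections 2 and 3.

(A1) $X$ and $Y$ are real Banach spaces. The given norms and their duals are all written $\|\cdot\|$, and $\#$ denotes the Banach space adjoint.

(A2) $R:X\to[0,\infty]$ is convex, $x^\dagger\in\mathcal D:=\mathcal D(F)\cap\mathcal D(R)$ solves (1.1), and $dR(x^\dagger)\in\partial R(x^\dagger)$. We put
$$D_R(x,x^\dagger):=R(x)-R(x^\dagger)-\langle dR(x^\dagger),x-x^\dagger\rangle .$$

(A3) For some $r>1$ and $c_r,\rho_R>0$, the ball $\|x-x^\dagger\|\le\rho_R$ is contained in $\mathcal D$, and $D_R(x,x^\dagger)\le c_r\|x-x^\dagger\|^r$ on this ball.

(A4) For a bounded linear operator $A=F'(x^\dagger)$ and some $c_F\ge0$, $\rho_F>0$, the inequality
$$\|F(x)-y-A(x-x^\dagger)\|\le c_FD_R(x,x^\dagger)$$
holds on the ball in (A3) and at all $x\in\mathcal D$ with $R(x)\le R(x^\dagger)+\rho_F$ and $\|F(x)-y\|\le\rho_F$.

(A5) $dR(x^\dagger)=A^\#w$ for some $w\in Y^*\setminus\{0\}$ with $c_F\|w\|<1$.

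(A6) There are linear operators $B_j:Y\to X$, $j\ge1$, and constants $c_B>0$, $\kappa>1$, $K\ge1$ such that
$$\|B_j\|\le c_B\kappa^j,\qquad \|S_j\|\le K,\qquad\text{where } S_j:=AB_j .$$

All estimates below hold for every minimizer of (1.2). The conditions in [19, Section 2] guarantee that minimizers exist, and this remains true for an equivalent norm.

One should think of $S_j$ as a smoothing operator at the $j$-th scale. Examples are given in Section 4. The smoothness of $w$ is measured by

$$T_J:=\sum_{j\ge J}\|w-S_j^\#w\|,\qquad J\ge1 .$$

We now define the norm. Set $B_0:=0$, $S_0:=0$, and $S_\infty:=I$. Fix $0<\varepsilon\le1$ and $0\le\gamma\le\varepsilon$, and let

$$\omega_0:=1,\qquad \omega_i:=\varepsilon\, i^{-2}\quad(i\ge1).$$

A *chain* is a sequence $k=(k_i)_{i\ge0}$ in $\mathbb N_0\cup\{\infty\}$ with $k_0=0$ and $k_{i+1}\ge k_i+1$. We use the conventions $\infty+1=\infty$ and $1/\infty=0$. For a chain $k$ and $g\in Y^*$ put

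$$V_k(g):=\sum_{i\ge0}\omega_i\|(S_{k_{i+1}}-S_{k_i})^\#g\|,\qquad \Lambda_k:=1+\gamma\sum_{i\ge1}\frac{2^{-i}}{k_i}\in[1,1+\gamma],$$

and define

$$|g|_*:=\sup_k\Lambda_kV_k(g),\qquad |u|:=\sup\{\langle g,u\rangle:|g|_*\le1\},\quad u\in Y. \tag{2.1}$$

Unless stated otherwise, this is the norm in (1.2). The noise is still measured in $\|\cdot\|$. Note that (2.1) involves only the operators $S_j$, and neither $w$ nor $\delta$.

For $\gamma=0$, $|g|_*$ is a weighted variation of the path $j\mapsto S_j^\#g$. The weight of an increment depends on its position in the chain and not on its scale. This device is borrowed from Garling's sequence spaces [5] and Waterman's generalized variation [22]. The factor $\Lambda_k$ favours slowly increasing chains, and it will make explicit parameter choices possible.

**Lemma 2.1.** *Let (A1) and (A6) hold and set $M:=K(1+\gamma)(1+4\varepsilon)$. Then (2.1) defines norms with*

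$$\|g\|\le|g|_*\le M\|g\|,\qquad |u|\le\|u\|\le M|u|,\qquad \langle g,u\rangle\le|g|_*|u|. \tag{2.2}$$

*If $S_j^\#g\to g$ in norm, then the first supremum in (2.1) is attained.*

*Proof.* The chain $(0,\infty,\infty,\dots)$ gives $|g|_*\ge\|g\|$. In any chain the first increment $S_{k_1}$ has norm at most $K$, and the others have norm at most $2K$. Since $\sum_{i\ge1}\omega_i\le2\varepsilon$, we get $|g|_*\le M\|g\|$. So $|\cdot|_*$, being a supremum of seminorms, is a norm. The rest of (2.2) follows by duality.

The chains form a closed subset of the compact space $(\mathbb N_0\cup\{\infty\})^{\mathbb N_0}$. If $S_j^\#g\to g$, then $V_k(g)$ and $\Lambda_k$ are uniformly convergent series of continuous functions of $k$. Hence their product has a maximum. ∎

For the rest of this section let $T_1<\infty$, and fix a chain $k$ with $|w|_*=\Lambda_kV_k(w)$. For $J\ge1$ define $m=m(J)$ by

$$k_m<J\le k_{m+1}.$$

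Then $0\le m\le J-1$. Every chain $k'$ that begins with $k_0,\dots,k_m,J$ satisfies

$$\sum_{i=0}^m\omega_i\|(S_{k'_{i+1}}-S_{k'_i})^\#w\|\ge V_k(w)-2\omega_mT_J. \tag{2.3}$$

Indeed, since the weights are nonincreasing, $V_k(w)$ exceeds the left-hand side by at most

$$\omega_m\Big(\|(S_{k_{m+1}}-S_J)^\#w\|+\sum_{i>m}\|(S_{k_{i+1}}-S_{k_i})^\#w\|\Big).$$

Each nonzero term in the bracket is at most $\|w-S_j^\#w\|+\|w-S_l^\#w\|$, where $J\le j<l\le\infty$ are its two indices, and no index occurs in more than two such terms.

The next lemma is the key step. It shows that the noise can be absorbed into a residual that is almost aligned with $w$.

**Lemma 2.2.** *Let (A1)–(A6) hold and $T_1<\infty$. Let $J\ge1$ and $n\ge0$ be integers, $m=m(J)$, and $t>0$ with $t\ge T_J$. If $\|\eta\|\le\delta$ and $\beta\ge\delta/\omega_{m+n+1}$, then there is $z\in X$ with*

$$|\eta+Az|\le\beta, \tag{2.4}$$

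$$\langle w,\eta+Az\rangle\ge\beta(1-\gamma2^{-n})|w|_*-7\beta\omega_mt, \tag{2.5}$$

$$\|z\|\le c_1\beta\omega_m\kappa^J. \tag{2.6}$$

*The constant $c_1$ depends only on $\varepsilon$, $\kappa$, and $c_B$.*

*Proof.* Consider the chain

$$k':=(k_0,\dots,k_m,J,J+1,\dots,J+n,\infty,\infty,\dots)$$

with increments $\Delta_i:=S_{k'_{i+1}}-S_{k'_i}$. Since $k_i'\le k_i$ for $i\le m+n+1$, we have

$$\Lambda_{k'}\ge\Lambda_k-\gamma2^{-n}\ge(1-\gamma2^{-n})\Lambda_k. \tag{2.7}$$

By (2.3) there are $u_0,\dots,u_m\in Y$ with $\|u_i\|\le1$ and

$$\sum_{i=0}^m\omega_i\langle w,\Delta_iu_i\rangle\ge V_k(w)-3\omega_mt. \tag{2.8}$$

Define

$$z:=\beta\Lambda_{k'}\sum_{i=0}^m\omega_i(B_{k'_{i+1}}-B_{k'_i})u_i-B_J\eta,$$

so that

$$\eta+Az=\beta\Lambda_{k'}\sum_{i=0}^m\omega_i\Delta_iu_i+(I-S_J)\eta. \tag{2.9}$$

We have $I-S_J=\sum_{i=m+1}^{m+n+1}\Delta_i$, and $\delta\le\beta\Lambda_{k'}\omega_i$ for these $i$. Hence every $g\in Y^*$ satisfies

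$$\langle g,\eta+Az\rangle\le\beta\Lambda_{k'}V_{k'}(g)\le\beta|g|_*,$$

which is (2.4).

Next apply $w$ to (2.9). By (2.7), (2.8), and $\Lambda_{k'}\le2$, the first term contributes at least $\beta(1-\gamma2^{-n})|w|_*-6\beta\omega_mt$. The second contributes at least $-\delta\|w-S_J^\#w\|\ge-\beta\omega_mt$. This proves (2.5).

Finally, for $0\le i\le m$ we have $k'_{i+1}\le J-(m-i)$ and $\omega_i\le\varepsilon^{-1}(m-i+1)^2\omega_m$. Together with $\delta\le\beta\omega_m$ this gives (2.6) with

$$c_1:=c_B\Big(1+\frac4\varepsilon\sum_{l\ge0}(l+1)^2\kappa^{-l}\Big).\qquad∎$$

For $\gamma>0$ and smooth $w$, the order of magnitude of $m(J)$ is known in advance.

**Lemma 2.3.** *Let (A1)–(A6) hold, let $\gamma>0$, and suppose that*

$$\|w-S_j^\#w\|=\mathcal O(\kappa^{-\nu j})\quad\text{as } j\to\infty \tag{2.10}$$

*for some $\nu>0$. Then $\liminf_{J\to\infty}m(J)/J>0$.*

*Proof.* It suffices to consider those $J\ge4$ for which $m=m(J)\le J/8$. Let $J':=\lceil J/2\rceil$, $l:=m(J')\le m$, and

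$$k':=(k_0,\dots,k_l,J',J'+1,J'+2,\dots).$$

Then $k'_i\le k_i$ for all $i$. Moreover, $k'_{m+1}\le J'+m\le3J/4$, whereas $k_{m+1}\ge J$. Therefore

$$\Lambda_{k'}-\Lambda_k\ge\frac{\gamma\,2^{-m}}{6J}.$$

The maximality of $k$ and (2.3), applied to $J'$, give

$$\Lambda_kV_k(w)\ge\Lambda_{k'}V_{k'}(w)\ge\Lambda_{k'}V_k(w)-4T_{J'}.$$

Thus $\gamma2^{-m}V_k(w)\le24JT_{J'}=\mathcal O(J\kappa^{-\nu J/2})$. Since $V_k(w)>0$, the assertion follows by taking logarithms. ∎

## 3. Convergence rates

We write $\eta:=y^\delta-y$ and

$$\alpha_0:=|w|_*^{-1}.$$

The error is estimated by comparing $x_\alpha^\delta$ with $x^\dagger-z$. This idea goes back to [12], and the following lemma is a variant of [19, Lemma 3.2]. The difference is that our $z$ depends on the noise.

**Lemma 3.1.** *Let (A1)–(A6) hold, let $0<\delta\le\beta$ and $\zeta>0$, and suppose that $z\in X$ satisfies*

$$|\eta+Az|\le\beta,\qquad\langle w,\eta+Az\rangle\ge\beta|w|_*-\zeta,\qquad\|z\|^r\le\zeta. \tag{3.1}$$

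*Suppose further that one of the following holds:*

(i) *$p>1$, $\alpha=\alpha_0\beta^{p-1}$, and $\zeta\le\beta$.*

(ii) *$p=1$, $\alpha=\alpha_0$, and*
$$M\alpha_0R(x^\dagger)<\rho_F. \tag{3.2}$$

(iii) *$p\ge1$ and $|F(x_\alpha^\delta)-y^\delta|=\beta+c_Fc_r\zeta$.*

*If $\delta$, $\zeta$, and in the cases (i) and (iii) also $\beta$, are sufficiently small, then*

$$D_R(x_\alpha^\delta,x^\dagger)\le c_2\zeta,\qquad c_2:=\frac{1+c_r+c_rM(1+c_Fc_r)^{p-1}}{1-c_F\|w\|}.$$

*Proof.* Put $x:=x_\alpha^\delta$, $\bar x:=x^\dagger-z$, $\beta_x:=|F(x)-y^\delta|$, and $c:=c_Fc_r$. If $\zeta\le\rho_R^r$, then (A3) and (A4) apply to $\bar x$. To see that (A4) applies to $x$, we use

$$\tfrac1p\beta_x^p+\alpha R(x)\le\tfrac1p\delta^p+\alpha R(x^\dagger),\qquad\|F(x)-y\|\le\delta+M\beta_x.$$

In the cases (i) and (ii) this gives $R(x)\le R(x^\dagger)+\delta/\alpha_0$ and $\beta_x^p\le\delta^p+p\alpha R(x^\dagger)$. These bounds suffice because $\alpha$ is small in case (i) and (3.2) holds in case (ii). In case (iii), $\beta_x$ is small, and $\beta_x\ge\delta$ gives $R(x)\le R(x^\dagger)$.

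From (A3)–(A5), (2.2), and (3.1) we now get

$$\begin{aligned}R(x)-R(x^\dagger)&\ge(1-c_F\|w\|)D_R(x,x^\dagger)+\langle w,\eta\rangle-\beta_x|w|_*,\\ R(\bar x)-R(x^\dagger)&\le(1+c_r)\zeta+\langle w,\eta\rangle-\beta|w|_*.\end{aligned}$$

Subtraction yields

$$(1-c_F\|w\|)D_R(x,x^\dagger)\le(1+c_r)\zeta+Q,\qquad Q:=R(x)-R(\bar x)+(\beta_x-\beta)|w|_*. \tag{3.3}$$

Since $|F(\bar x)-y^\delta|\le\beta+c\zeta$, the inequality $\mathcal T_\alpha^\delta(x)\le\mathcal T_\alpha^\delta(\bar x)$ implies

$$R(x)-R(\bar x)\le\frac{(\beta+c\zeta)^p-\beta_x^p}{p\alpha}.$$

In case (iii) the right-hand side vanishes, so $Q\le c|w|_*\zeta$. In the other two cases $\alpha=\beta^{p-1}/|w|_*$, and the convexity inequality $\beta_x^p\ge\beta^p+p\beta^{p-1}(\beta_x-\beta)$ gives

$$Q\le|w|_*\frac{(\beta+c\zeta)^p-\beta^p}{p\beta^{p-1}}\le c|w|_*(1+c)^{p-1}\zeta.$$

As $c|w|_*\le c_rMc_F\|w\|\le c_rM$, the assertion follows from (3.3). ∎

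This leads to the main result.

**Theorem 3.2.** *Let (A1)–(A6) hold, let $|\cdot|$ be the norm (2.1) with $\gamma>0$, and let $w$ satisfy (2.10) for some $\nu>0$. Set $\tau_0:=\varepsilon^{-1}(2r+1/\ln\kappa)^2$ and choose the parameter in one of the following ways:*

(i) *$p>1$ and $\alpha=c_0(\delta\ln^2\delta)^{p-1}$ with a constant $c_0\ge\alpha_0\tau_0^{p-1}$.*

(ii) *$p=1$ and $\alpha=\alpha_0$, where (3.2) is assumed.*

(iii) *$p\ge1$ and $\alpha=\alpha(\delta,y^\delta)$ is such that, with a constant $\tau_1\ge2\tau_0$,*
$$2\tau_0\,\delta\ln^2\delta\le|F(x_\alpha^\delta)-y^\delta|\le\tau_1\,\delta\ln^2\delta. \tag{3.4}$$

*Then, uniformly over all data with $\|y^\delta-y\|\le\delta$,*

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\Big(\delta^{\frac{r(1+\nu)}{r+\nu}}\Big)\qquad\text{as}\quad\delta\to0. \tag{3.5}$$

*Proof.* Let $\theta:=r(1+\nu)/(r+\nu)\in(1,r)$ and

$$J:=\Big\lceil\frac{r-1}{r+\nu}\log_\kappa\frac1\delta\Big\rceil,\qquad n:=\Big\lceil r\log_2\frac1\delta\Big\rceil .$$

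By (2.10) we may use a fixed multiple of $\kappa^{-\nu J}$ as $t$ in Lemma 2.2. Then

$$(\kappa^J\delta)^r=\mathcal O(\delta^\theta),\qquad\delta t=\mathcal O(\delta^\theta),\qquad2^{-n}\le\delta^r. \tag{3.6}$$

Fix $\tau\ge\tau_0$ and let

$$\tau_0\,\delta\ln^2\delta\le\beta\le\tau\,\delta\ln^2\delta. \tag{3.7}$$

For small $\delta$ we have $m+n+1\le J+n\le(2r+1/\ln\kappa)\ln(1/\delta)$. Hence $\beta\ge\delta/\omega_{m+n+1}$, and Lemma 2.2 applies. By Lemma 2.3, $m$ is bounded below by a positive multiple of $\ln(1/\delta)$, so that

$$\beta\omega_m=\mathcal O(\delta).$$

Inserting this and (3.6) into (2.4)–(2.6), we obtain (3.1) with $\zeta=C\delta^\theta$. The constant $C$ is independent of $\delta$, of $y^\delta$, and of $\beta$ in the range (3.7). In particular, $\zeta=o(\delta)$.

It remains to apply Lemma 3.1. In case (i) take $\beta=(c_0/\alpha_0)^{1/(p-1)}\delta\ln^2\delta$. In case (ii) take $\beta=\tau_0\delta\ln^2\delta$. In case (iii) take $\tau=\tau_1$ and $\beta=|F(x_\alpha^\delta)-y^\delta|-c_Fc_r\zeta$, which satisfies (3.7) for small $\delta$. ∎

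The exponent in (3.5) is that of (1.5) with $s=1+\nu$. None of the three parameter choices involves $\nu$, and the logarithms in (i) and (iii) do not enter the rate.

For the frozen parameter the factor $\Lambda_k$ is not needed. Without it, the method selects the best scale $J$ by itself, and the constant does not depend on the smoothness of $w$.

**Theorem 3.3.** *Let (A1)–(A6) and (3.2) hold, let $T_1<\infty$, and let $|\cdot|$ be the norm (2.1) with $\gamma=0$. Then for $p=1$ and all sufficiently small $\delta$,*

$$D_R(x_{\alpha_0}^\delta,x^\dagger)\le\frac{c_3}{1-c_F\|w\|}\,\min_{J\ge1}\big((\kappa^J\delta)^r+\delta T_J\big), \tag{3.8}$$

*where $c_3$ depends only on $\varepsilon$, $\kappa$, $c_B$, $K$, $r$, and $c_r$.*

*Proof.* Let $\psi>0$ be the minimum in (3.8), attained at $J$. Note that $\psi\to0$ as $\delta\to0$. Apply Lemma 2.2 with $n=0$, $t=\psi/\delta$, and $\beta=\delta/\omega_{m+1}$. Since $\beta\omega_m\le4\delta/\varepsilon$, condition (3.1) holds with

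$$\zeta=\max\{28/\varepsilon,(4c_1/\varepsilon)^r\}\,\psi.$$

Now use Lemma 3.1 (ii). ∎

A minimum over truncation levels as in (3.8) is familiar from $\ell^1$-penalties [2, 7], where the corners of the penalty produce fast rates. By the duality used in [6], $|\cdot|_*$ acts as a penalty on the source element, and it has corners of a similar kind. Unlike an $\ell^1$-norm, it can be arbitrarily close to a Hilbert norm.

## 4. Discussion

### 4.1. Hilbert spaces

Let $X$ and $Y$ be Hilbert spaces and $R(x)=\frac12\|x-x^*\|^2$. Then $r=2$ and $D_R(x,x^\dagger)=\frac12\|x-x^\dagger\|^2$. For $A\ne0$ and $j\ge1$ put $\sigma_j:=2^{-j}\|A\|$, let $S_j$ be the spectral projection of $AA^*$ for $[\sigma_j^2,\infty)$, and let $B_j:=A^\dagger S_j$. Then (A6) holds with $\kappa=2$ and $K=1$, and Lemma 2.1 gives

$$|u|\le\|u\|\le(1+9\varepsilon)|u|,\qquad u\in Y.$$

**Corollary 4.1.** *In this setting let (A1)–(A5) hold with $w\in\overline{\mathcal R(A)}$, and let $\gamma>0$. If (1.3) holds for some $\mu>1/2$, then each parameter choice of Theorem 3.2 yields the rate (1.4).*

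*Proof.* By polar decomposition, $w\in\mathcal R((AA^*)^{\mu-1/2})$. Thus (2.10) holds with $\nu=2\mu-1$. ∎

For a bounded linear $F=A$ and $x^\dagger\ne x^*$, condition (1.3) is all that has to be checked, since $c_F=0$ and the radii $\rho_R,\rho_F$ are arbitrary. In this case the rate of the frozen method characterizes the smoothness of the solution. For the standard method this is known only up to $\mu=1$ [17]. We denote by $\{E_\lambda\}$ the spectral family of $A^*A$.

**Proposition 4.2.** *In the setting above let $F=A$, $x^*=0$, and $x^\dagger=A^*w$ with $w\in\overline{\mathcal R(A)}\setminus\{0\}$. Let $p=1$ and $0\le\gamma\le\varepsilon$. Then for every $\mu>1/2$,*

$$\sup_{\|y^\delta-y\|\le\delta}\|x_{\alpha_0}^\delta-x^\dagger\|=\mathcal O\Big(\delta^{\frac{2\mu}{2\mu+1}}\Big)\quad\Longleftrightarrow\quad\|E_\lambda x^\dagger\|=\mathcal O(\lambda^\mu).$$

*Proof.* Put $x_j:=A^*S_jw$ and $e_j:=\|x^\dagger-x_j\|$. The condition on the right is equivalent to $e_j=\mathcal O(\sigma_j^{2\mu})$. Since $\|(S_{j+1}-S_j)w\|\le e_j/\sigma_{j+1}$, it implies (2.10) with $\nu=2\mu-1$. The rate then follows from Theorem 3.2 or Theorem 3.3.

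For the converse, note that $S_j$ is a contraction commuting with all $S_l$. Hence $\alpha_0|S_jw|_*\le1$, and all $x\in X$ satisfy

$$|A(x-x_j)|+\alpha_0\big(R(x)-R(x_j)\big)\ge\tfrac{\alpha_0}2\|x-x_j\|^2.$$

So $x_j$ is the regularized solution for the data $Ax_j$, whose distance from $y$ is at most $\sigma_je_j$. The assumed rate gives $e_j\le C(\sigma_je_j)^{2\mu/(2\mu+1)}$ for large $j$, that is, $e_j=\mathcal O(\sigma_j^{2\mu})$. ∎

The norm (2.1) need not be smooth, but the improvement does not depend on this. Replace $|\cdot|_*$ by

$$|g|_\bullet:=\big(\tfrac12|g|_*^2+\tfrac12\|g\|^2\big)^{1/2},$$

and define the norm on $Y$ and $\alpha_0$ accordingly. Since $|g+h|_\bullet^2+|g-h|_\bullet^2\ge2|g|_\bullet^2+\|h\|^2$, the norm $|\cdot|_\bullet$ has modulus of convexity of power type 2. By duality [14, Proposition 1.e.2], $Y$ is then 2-smooth, as in the best case of [19].

*Corollary 4.1 remains true for this norm if $\tau_0$ is doubled.* The inequalities (2.2) persist, and so does Lemma 3.1. Hence only (3.1) has to be verified. Let

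$$a:=\frac{|w|_*}{2|w|_\bullet}\in[\tfrac12,1],\qquad b:=\frac{\|w\|}{2|w|_\bullet},$$

so that $a^2+b^2=\frac12$ and $a|w|_*+b\|w\|=|w|_\bullet$. Take $J$, $\beta$, $z$, and $\zeta$ as in the proof of Theorem 3.2, but for the noise $\eta/a$, whose norm is at most $2\delta$. Put $\tilde z:=az+b\beta B_Jw/\|w\|$. Then

$$\begin{aligned}\langle g,\eta+A\tilde z\rangle&\le\beta(a|g|_*+b\|g\|)\le\beta|g|_\bullet\quad\text{for all } g,\\ \langle w,\eta+A\tilde z\rangle&\ge\beta|w|_\bullet-\zeta-\beta\|w-S_Jw\|^2/\|w\|.\end{aligned}$$

By (2.10), $\|B_Jw\|=\mathcal O(J2^{J\max\{1-\nu,0\}})$. As $\beta=\mathcal O(J^2\delta)$, it follows that $\beta\|B_Jw\|=o(2^J\delta)$ and $\beta\|w-S_Jw\|^2=o(2^{-\nu J}\delta)$. Thus $\tilde z$ satisfies (3.1) for the new norms, again with a multiple of $\delta^\theta$ as $\zeta$.

### 4.2. Lebesgue spaces

Let $X=L^2(\mathbb T)$, $Y=L^s(\mathbb T)$ with $1\le s\le2$, $R(x)=\frac12\|x\|^2$, and $F=A=(I-d^2/dt^2)^{-a/2}$ with $a>0$. For $s>1$, (1.5) gives the norm rate $\delta^{s/(s+1)}$. The case $s=1$ is not covered by it.

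Fix an integer $N\ge2$. Let $S_j$ be the de la Vallée Poussin operator whose Fourier multiplier equals 1 up to frequency $2^j$, vanishes beyond $N2^j$, and is linear in between. It is a combination of two Fejér means with coefficients $\frac N{N-1}$ and $-\frac1{N-1}$, so we may take $K=\frac{N+1}{N-1}$. Hence $M$ is again as close to one as we wish.

By Nikolskii's inequality, $B_j:=A^{-1}S_j$ satisfies (A6) with $\kappa=2^b$, where $b:=a+\frac1s-\frac12$. If $x^\dagger=A^\#w$ with $w\ne0$ in the Besov space $B^\vartheta_{s',\infty}$, where $\vartheta>0$ and $\frac1s+\frac1{s'}=1$, then Jackson's inequality gives (2.10) with $\nu=\vartheta/b$. Both inequalities can be found in [3]. Theorem 3.2 yields

$$\|x_\alpha^\delta-x^\dagger\|=\mathcal O\Big(\delta^{\frac{\vartheta+b}{\vartheta+2b}}\Big).$$

For each $s\in[1,2]$ the exponent tends to 1 as $\vartheta\to\infty$.

Here the norm (2.1) does not depend on $a$. The same norm serves every nonlinear problem satisfying (A1)–(A5) for which $F'(x^\dagger)$ has a linear right inverse that is bounded on some Sobolev space. So $F'(x^\dagger)$ need not be known in order to set up the functional (1.2).

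### 4.3. The discrepancy level

The frozen value $\alpha_0$ depends on the unknown solution, as it does in [19]. The rule (3.4) needs only $\delta$, $r$, $\kappa$, and $\varepsilon$. For linear problems in Hilbert spaces with $y\ne Ax^*$ it can be met for all small $\delta$. Indeed, the residual is continuous in $\alpha$, its limit as $\alpha\to0$ is at most $\delta$, and its limit as $\alpha\to\infty$ is $|Ax^*-y^\delta|$.

One may ask whether a better norm would allow the classical level $\tau\delta$. For Hilbert norms, that level limits the rate to $\delta^{1/2}$ [8, 11]. No equivalent norm removes this limitation for all smooth solutions.

**Proposition 4.3.** *Let $X$ and $Y$ be Hilbert spaces, $R(x)=\frac12\|x\|^2$, and let $F=A$ be bounded and linear with dense, non-closed range. Let $|\cdot|$ be any equivalent norm on $Y$, and let $p\ge1$ and $\tau>0$. Then there is an open dense set $G\subset Y$ with the following property. If $x^\dagger=A^*w$ with $w\in G$, then no parameter choice $\alpha(\delta,y^\delta)$ with $|Ax_\alpha^\delta-y^\delta|\le\tau\delta$ achieves*

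$$\sup_{\|y^\delta-y\|\le\delta}\|x_\alpha^\delta-x^\dagger\|=o\big(\delta^{1/2}\big). \tag{4.1}$$

*Proof.* After rescaling the norm and $\tau$, we may assume that $|u|\le\|u\|\le M|u|$ for some $M$. Let $|\cdot|_*$ be the dual norm. Define $G$ as the set of all $w$ for which some slice

$$U:=\{u:|u|\le1,\ \langle w,u\rangle>|w|_*-4\varrho\},\qquad\varrho>0,$$

has $\|\cdot\|$-diameter less than $1/\tau$. This set is open, because $U$ contains a slice of each nearby functional. It is dense, because the strongly exposing functionals of a closed bounded convex subset of a Hilbert space are dense [20, Chapter 5].

Let $w\in G$ with such a $\varrho$, and suppose that (4.1) holds. Since the range is dense, there is $v\in X$ with $|Av|\le1$ and $\langle w,Av\rangle>|w|_*-\varrho$. Since it is not closed, there are arbitrarily small $\sigma>0$ for which the spectral subspace of $AA^*$ for $[\sigma^2,4\sigma^2]$ contains a vector $h$ with $\|h\|=1$. Put

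$$\delta:=\varrho\sigma^2/M,\qquad z:=\delta A^\dagger h,\qquad y_\pm:=y\pm\delta h.$$

Then $\|A^*h\|\le2\sigma$ and $\|z\|^2\le\varrho\delta/M$.

Let $x_\pm$ be the regularized solutions for $y_\pm$. By (4.1), $\|x_\pm-x^\dagger\|=o(\sigma)$. So for small $\sigma$,

$$\pm\langle y_\pm-Ax_\pm,h\rangle\ge\delta-2\sigma\|x_\pm-x^\dagger\|\ge\delta/2.$$

Write $y_\pm-Ax_\pm=\beta_\pm u_\pm$ with $\beta_\pm>0$ and $|u_\pm|=1$. Then $\delta/(2M)\le\beta_\pm\le\tau\delta$, and

$$\|u_+-u_-\|\ge\langle u_+-u_-,h\rangle\ge1/\tau. \tag{4.2}$$

The element $x^\dagger\pm z-\beta_\pm v$ has the residual $\beta_\pm Av$, whose norm is at most $\beta_\pm$. Its penalty is therefore at least $R(x_\pm)$. Expanding both penalties at $x^\dagger$ gives

$$\langle w,A(x_\pm-x^\dagger)\rangle\le\langle w,\pm\delta h-\beta_\pm Av\rangle+\|z\|^2+\beta_\pm^2\|v\|^2.$$

Rearranging and dividing by $\beta_\pm$, we find

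$$\langle w,u_\pm\rangle\ge\langle w,Av\rangle-2\varrho-\tau\delta\|v\|^2>|w|_*-4\varrho$$

for small $\sigma$. Thus $u_+$ and $u_-$ both lie in $U$, which contradicts (4.2). ∎

Being open and dense, $G$ contains nonzero elements from the ranges of the projections $S_j$ of Section 4.1. The corresponding solutions satisfy (1.3) for every $\mu$. Hence the factor $\ln^2\delta$ in (3.4) cannot be replaced by a bounded one. We do not claim that its growth is the slowest possible.

The saturation at $\delta^{2/3}$ thus depends on the exact shape of the unit ball of $Y$, while the saturation of Morozov's principle does not. A sensitivity to equivalent norms on the side of the penalty was observed for minimum norm interpolation in [13]. Our results concern rates only. The constants grow as $\varepsilon\to0$, and we have not studied the numerical minimization of (1.2) with the norm (2.1).
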